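\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Acc}{Acc}

\title{Exact Recovery and a Sharp Sample Threshold for\\ Domain Generalization via the Nuclear Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalizing the nuclear norm of learned features (ERM-NU) is a simple way to improve accuracy on unseen domains. Its existing guarantee, due to Shi, Ming, Fan, Sala and Liang, concerns a different objective, with a hard rank constraint, and needs infinite data. We analyze the nuclear norm objective itself, in their model and for general bounded features. With infinite data, we give a necessary and sufficient condition for it to remove every spurious feature. With $n$ samples in dimension $d\asymp n$, we prove an all-or-nothing transition at an explicit sample size $n^*$ determined by the Marchenko--Pastur law. Above $n^*$ the out-of-domain accuracy is exactly 100\% with high probability, and below $n^*$ it tends to zero. For weak spurious correlation $\gamma$ in their model, $n^*\approx\gamma^2d$, far below the dimension. The same threshold holds for the batch size when data are unlimited. We also improve their bound on the accuracy of weight decay from $e^{-r/10}$, where $r$ is the number of invariant features, to $e^{-\gamma^2(d-r)/5}$, under weaker assumptions.
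\end{abstract}

\section{Introduction}

A classifier trained by empirical risk minimization (ERM) may rely on features whose relation to the label changes at test time. Shi, Ming, Fan, Sala and Liang~\cite{shi} proposed to counter this by penalizing the nuclear norm of the feature matrix. Their method, ERM-NU, uses no domain labels and improves several baselines on standard benchmarks.

Their main proposition treats a linear model with $r$ invariant features and $d-r$ spurious features of strength $\gamma\in(3/\sqrt r,1/2)$, where $d>r+r/\gamma^2$. It compares two objectives, both trained on infinite in-domain (ID) data. ERM with feature rank at most $r$ has 100\% out-of-domain (OOD) accuracy. ERM with weight decay $\lambda>\Omega(\sqrt r e^{-\sqrt r/5})$ has OOD accuracy at most $e^{-r/10}$. The nuclear norm appears in neither objective, and a convex relaxation need not select the same features as the problem it relaxes. This leaves a question:
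\begin{center}
\emph{When does the nuclear norm itself remove spurious features, and how much data does it need?}
\end{center}
We answer both parts.
\begin{itemize}
\item \textbf{An exact criterion for the convex objective.} With infinite data, ERM-NU can reach 100\% OOD accuracy in this model if and only if an explicit ratio is below one (Lemma~\ref{lem:nu}). This holds for every $d$ when $\gamma\le\frac12-\frac1{4\sqrt r}$. Closer to $\frac12$, it can fail although the rank constraint succeeds. A sufficient condition also covers dependent features (Proposition~\ref{prop:dep}).
\item \textbf{A larger gap under weaker assumptions.} Weight decay has OOD accuracy at most $e^{-\gamma^2(d-r)/5}$ for all $\lambda\ge4e^{-\gamma^2(d-r)/5}$, without the condition $\gamma>3/\sqrt r$. For $\gamma$ bounded away from $\frac12$, the exponent is optimal up to a constant factor (Theorem~\ref{thm:gap}).
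\item \textbf{A sharp threshold for finite samples.} Our main result, Theorem~\ref{thm:main}, identifies the sample size at which the OOD accuracy of ERM-NU jumps from $o(1)$ to exactly one. Weight decay fails on both sides of it, for every $\lambda$. The same threshold governs the batch size (Corollary~\ref{cor:batch}).
\end{itemize}

\section{Method}

\subsection{Preliminaries}
We use the linear setting of~\cite{shi}. An input $x$ has a label $y\in\{\pm1\}$ and fixed features $\tilde z(x)\in\RR^d$. The extractor is $\Phi(x)_j=w_j\tilde z_j(x)$, and the prediction is the sign of $\sum_j\Phi(x)_j$. With $z=y\tilde z(x)$, the margin is $\ip wz$. The loss is $\ell(t)=\ln(1+e^{-t})$, and $\|\cdot\|_*$ is the sum of the singular values. For $J\subseteq[d]$, we write $\one_J$ for its indicator vector and $w_J$ for the restriction of $w$ to $J$, padded with zeros when needed.

\subsection{Method description}
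\paragraph{The penalty.} Given $n$ examples $\mathbf X$, let $Z\in\RR^{n\times d}$ have rows $z^{(1)},\dots,z^{(n)}$. Changing the signs of rows preserves singular values, so the penalty of ERM-NU is
\[
N_n(w)=n^{-1/2}\|\Phi(\mathbf X)\|_*=n^{-1/2}\|Z\diag(w)\|_* .
\]
The factor $n^{-1/2}$ only rescales the regularization weight. As $n\to\infty$ with $d$ fixed, $N_n(w)$ converges to
\[
N(w)=\|\Sigma^{1/2}\diag(w)\|_*,\qquad \Sigma=\E[zz^\top].
\]
This penalty is the \emph{trace Lasso} of Grave, Obozinski and Bach~\cite{grave}.

\paragraph{Intuition.} Spreading weight over many independent features costs about one standard deviation per unit of weight, and it earns one mean per unit of weight. The penalty therefore favors the group with the larger ratio of mean to standard deviation. However, when a group has about $n$ members or more, their centered sample vectors are far from an orthogonal system, and the group becomes cheaper. Spurious features take over when this discount outweighs their weaker signal.

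\section{Theoretical Analysis}

\paragraph{Data distributions.} Partition $[d]$ into invariant coordinates $R$ and spurious coordinates $U$, of sizes $r\ge1$ and $m=d-r\ge1$. In the ID task the coordinates of $z$ are independent.
\begin{itemize}
\item Those in $R$ share a law on $(0,1]$ with mean $\mu$ and variance $\sigma^2>0$.
\item Those in $U$ share a law on $[-1,1]$ with mean $\gamma>0$ and variance $s^2>0$.
\end{itemize}
The OOD task replaces $z_U$ by $-z_U$, and $\Acc(w)=\PP_{\rm ood}[\ip wz>0]$. All other expectations refer to the ID task.

The distribution in~\cite{shi} is a special case, which we call the \emph{uniform model}. Its invariant coordinates are uniform on $(0,1]$. Its spurious coordinates have density $\frac12+\gamma$ on $[0,1]$ and $\frac12-\gamma$ on $[-1,0)$, where $0<\gamma<\frac12$. Thus $\mu=\frac12$, $\sigma^2=\frac1{12}$ and $s^2=\frac13-\gamma^2$.

Call $w$ \emph{invariant} if $w_U=0$, $w_R\ge0$ and $w\ne0$. Such a vector has accuracy one however the law of $z_U$ changes. In the uniform model, $\Acc(w)=1$ also implies that $w$ is invariant, because the density is positive throughout $(0,1]^r\times[-1,1]^m$.

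\paragraph{The relevant parameter.} Put
\[
\rho=\frac{\gamma/s}{\mu/\sigma},\qquad\text{so that }\rho=\frac{\gamma}{\sqrt{1-3\gamma^2}}<1\text{ in the uniform model.}
\]
For balanced labels independent of $z$, the condition $\rho<1$ says exactly that a spurious feature has a smaller correlation coefficient with the label than an invariant one. This is the hypothesis that motivates ERM-NU in~\cite{shi}.

\paragraph{Objectives.} For $\lambda>0$, the population objectives are
\[
\text{ERM-}\ell_2:\ \ \E\,\ell(\ip wz)+\tfrac\lambda2\|w\|_2^2,
\qquad\qquad
\text{ERM-NU}:\ \ \E\,\ell(\ip wz)+\lambda N(w).
\]
Each is strictly convex and coercive, so it has a unique minimizer. The \emph{empirical} objectives replace $\E$ by the average over $n$ independent ID examples and $N$ by $N_n$.

\paragraph{Theoretical results with infinite data.} Weight decay gives every spurious feature a substantial weight, unless $\lambda$ is exponentially small in $\gamma^2m$.

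\begin{lemma}\label{lem:l2}
The population ERM-$\ell_2$ solution is $\alpha\one_R+\beta\one_U$ with $\alpha,\beta>0$. If $0<\epsilon<1$ and $\lambda\ge\epsilon^{-1}\exp(-(\epsilon-\epsilon^2/2)\gamma^2m)$, then $\alpha/\beta\le\mu/((1-\epsilon)\gamma)$.
\end{lemma}

For the nuclear norm, define
\begin{gather*}
\kappa_R=(r-1)\sigma+\sqrt{\sigma^2+r\mu^2},\qquad
\kappa_U=(m-1)s+\sqrt{s^2+\frac{m\gamma^2\sigma^2}{\sigma^2+r\mu^2}},\\
\Lambda_R=\frac{r\mu}{\kappa_R},\qquad \Lambda_U=\frac{m\gamma}{\kappa_U},\qquad \theta=\frac{\Lambda_U}{\Lambda_R}.
\end{gather*}
Note that $\theta\to\rho$ as $r,m\to\infty$.

\begin{lemma}\label{lem:nu}
The population ERM-NU solution is invariant for some $\lambda>0$ if and only if $\theta<1$. In that case, the values of $\lambda$ for which it is invariant form an interval with right endpoint $\Lambda_R/2$. This interval contains every $\lambda$ with
\[
\frac{\Lambda_U}{1-\theta}\exp\Big(-\frac{(1-\theta)^2\mu^2r}{2}\Big)\le\lambda<\frac{\Lambda_R}2 .
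\]
\end{lemma}

Together, the two lemmas give the OOD gap for the convex objective.

\begin{theorem}\label{thm:gap}
Consider the population objectives in the uniform model.
\begin{enumerate}
\item If $\gamma\le\frac12-\frac1{4\sqrt r}$, then for every $d$, ERM-NU has OOD accuracy one on a nonempty open interval of $\lambda$. If $\gamma\le\frac14$ and $r\ge144$, this holds for all $\lambda\in[e^{-r/18},\frac34]$.
\item For every $r$ there is $\gamma_0<\frac12$ such that, for each $\gamma\in(\gamma_0,\frac12)$ and all large $d$, no $\lambda$ gives ERM-NU OOD accuracy one.
\item If $d\ge r+r/\gamma^2$ and $\lambda\ge4e^{-\gamma^2(d-r)/5}$, the ERM-$\ell_2$ solution satisfies
\[
\tfrac14(1-4\gamma^2)^{d-r}\le\Acc(w)\le e^{-\gamma^2(d-r)/5}.
\]
\end{enumerate}
\end{theorem}

Exact recovery does not require independence or identical laws within a block.

\begin{proposition}\label{prop:dep}
Assume only that $z$ has finite second moments, that $z_R$ has positive coordinates, and that $z_R$ is independent of $z_U$. Let $z_U$ have means $\gamma_j$, standard deviations $s_j>0$ and correlation matrix $\Gamma$. Put $\Lambda=\max_{j\in U}|\gamma_j|/(s_j(\Gamma^{1/2})_{jj})$. Take any $t>\Lambda$ and any $u\ge0$ supported on $R$ with $N(u)=1$. Then every population ERM-NU solution is invariant, provided that
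\[
\frac{\Lambda\,\PP[\ip uz<t]}{2(1-\Lambda/t)}<\lambda<\frac{\E\ip uz}2 .
\]
\end{proposition}

\paragraph{Theoretical results with finite data.} We return to independent coordinates, fix the two coordinate laws, and let
\begin{equation}\label{eq:regime}
n\to\infty,\qquad r\to\infty,\qquad r/n\to0,\qquad d/n\to c\in(0,\infty).
\end{equation}
``With high probability'' means with probability tending to one over the training sample. The discount on the spurious block is the half moment of the Marchenko--Pastur law,
\[
h(c)=\frac2\pi\int_0^\pi\frac{\sin^2\phi}{\sqrt{1+c+2\sqrt c\cos\phi}}\,d\phi .
\]
It decreases strictly from $h(0)=1$, with $h(1)=8/(3\pi)$ and $h(c)\sim c^{-1/2}$ as $c\to\infty$.

\begin{theorem}[Main result]\label{thm:main}
Consider the empirical objectives under~\eqref{eq:regime}.
\begin{enumerate}
\item Suppose $h(c)>\rho$. Let $\lambda=\lambda_n>0$ be deterministic with $\limsup\lambda_n<\mu/(2\sigma)$. Assume that either {\rm(i)} $\liminf\lambda_n>0$, or {\rm(ii)} $\log^3n\ll r\ll n/\log^2n$. With high probability, every ERM-NU solution is invariant, and so has OOD accuracy exactly one.
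\item Suppose $h(c)<\rho$. With high probability, every nonzero ERM-NU solution has OOD accuracy $o(1)$, uniformly over all $\lambda>0$. The solutions are nonzero for all $\lambda\le\mu/(2\sigma)$.
\item For every $c$, with high probability, the ERM-$\ell_2$ solution has OOD accuracy at most $\exp(-(\frac12-o(1))\gamma^2d)$, uniformly over all $\lambda>0$.
\end{enumerate}
\end{theorem}

In practice the penalty is computed on mini-batches. With unlimited fresh batches of size $n$, the expected training objective is $\E\,\ell(\ip wz)+\lambda\,\E N_n(w)$.

\begin{corollary}\label{cor:batch}
Assume~\eqref{eq:regime} and fix $\lambda\in(0,\mu/(2\sigma))$. If $h(c)>\rho$, the minimizer of the expected mini-batch objective is invariant for all large $n$. If $h(c)<\rho$, its OOD accuracy tends to zero.
\end{corollary}

\paragraph{Discussions.} When $\rho<1$, the critical sample or batch size is
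\[
n^*=d/h^{-1}(\rho).
\]
In the uniform model, $n^*/d\sim\gamma^2$ as $\gamma\to0$, and $n^*<d$ exactly when $\rho<8/(3\pi)$, that is, for $\gamma$ below about $0.477$. So the batch size larger than $d$ assumed in~\cite{shi} is unnecessary for weak spurious features, and it can be insufficient for strong ones. Little tuning is needed above the threshold. Any fixed $\lambda\in(0,\sqrt3/2)$ works in the uniform model, without knowledge of $r$ or $\gamma$. Under (ii), $\lambda_n$ may even tend to zero arbitrarily fast.

Under the hypotheses of~\cite{shi} we have $\gamma^2(d-r)>r$. The upper bound in Theorem~\ref{thm:gap}(3) is then smaller than the square of theirs, and it keeps decreasing with $d$. The smallest admissible $\lambda$ falls from order $\sqrt re^{-\sqrt r/5}$ to less than $4e^{-r/5}$. Theorem~\ref{thm:gap}(2) shows that their rank guarantee cannot be transferred to the nuclear norm without a further condition.

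\section{Related Works}

\paragraph{Nuclear norm minimization.} Grave, Obozinski and Bach~\cite{grave} introduced the trace Lasso. They proved uniqueness of solutions, bounded the dual norm, and expanded the penalty around orthogonal designs. Bach~\cite{bach} studied rank consistency of trace norm minimization, and Vaiter, Peyr\'e and Fadili~\cite{vaiter} studied model consistency for general partly smooth penalties. We certify a support by first solving a restricted problem, which is the primal--dual witness method used by Wainwright~\cite{wainwright} for the Lasso. The leave-one-out resolvent argument in Lemma~\ref{lem:geom} is a standard random matrix technique~\cite{bai}. We know of no earlier sharp selection threshold for the trace Lasso with $d\asymp n$.

\paragraph{Spurious correlations and domain generalization.} The closest work is~\cite{shi}, from which we take the model, the comparison with weight decay, and the symmetry reduction to two weights. Nagarajan, Andreassen and Neyshabur~\cite{nagarajan} showed that classifiers can fail OOD despite fully predictive invariant features, including when many weak spurious features add up. Ahuja et al.~\cite{ahuja} analyzed an information bottleneck as a remedy. Bombari and Mondelli~\cite{bombari} quantified spurious correlations in high-dimensional ridge regression. Li~\cite{li} found the shortcut transition of ridge logistic regression with two binary features, and Aaronson, Lee and Li~\cite{aaronson} related sparsity to OOD generalization. Our results concern a different estimator, whose penalty depends on the sample. That dependence is what produces the threshold.

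\section{Conclusions}
In the linear setting of~\cite{shi}, the nuclear norm can remove spurious features exactly, even with fewer samples than features. The condition is that the ratio $\rho$ of spurious to invariant signal lie below $h(d/n)$. When it lies above, the same penalty selects the spurious features and OOD accuracy collapses.

\begin{thebibliography}{99}
\bibitem{shi} Z. Shi, Y. Ming, Y. Fan, F. Sala, Y. Liang. Domain generalization via nuclear norm regularization. CPAL, 2024. arXiv:2303.07527.
\bibitem{grave} E. Grave, G. Obozinski, F. Bach. Trace Lasso: a trace norm regularization for correlated designs. NIPS, 2011.
\bibitem{bach} F. Bach. Consistency of trace norm minimization. JMLR, 2008.
\bibitem{vaiter} S. Vaiter, G. Peyr\'e, J. Fadili. Model consistency of partly smooth regularizers. arXiv:1405.1004.
\bibitem{wainwright} M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). IEEE Trans. Inf. Theory, 2009.
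\bibitem{bai} Z. Bai, J. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, 2010.
\bibitem{nagarajan} V. Nagarajan, A. Andreassen, B. Neyshabur. Understanding the failure modes of out-of-distribution generalization. arXiv:2010.15775.
\bibitem{ahuja} K. Ahuja et al. Invariance principle meets information bottleneck for out-of-distribution generalization. arXiv:2106.06607.
\bibitem{bombari} S. Bombari, M. Mondelli. Spurious correlations in high dimensional regression: the roles of regularization, simplicity bias and over-parameterization. arXiv:2502.01347.
\bibitem{li} H. Li. Separating shortcut transition from cross-family OOD failure in a minimal model. arXiv:2605.12945.
\bibitem{aaronson} S. Aaronson, L. L. Lee, J. Li. Sparsity and out-of-distribution generalization. arXiv:2603.07388.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
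\bibitem{rv} M. Rudelson, R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. Electron. Commun. Probab. 18, 2013.
\end{thebibliography}

\appendix
\section{Limitation}
As in the analysis of~\cite{shi}, the extractor is diagonal, the head is fixed, and the invariant features separate the classes. We make no claim about deep networks. Theorem~\ref{thm:main} is asymptotic and does not cover $h(c)=\rho$ or $r\asymp n$. The threshold is a property of ERM-NU, and is not a lower bound for all learning algorithms.

\section{Proof of Theoretical Analysis}
Throughout, $S=\sum_{j\in R}z_j$, $T=\sum_{j\in U}z_j$, and $q(t)=-\ell'(t)=1/(1+e^t)$.

\subsection{Auxiliary lemmas}
We use Hoeffding's lemma and inequality. We also use Chebyshev's \emph{association inequality}: $\E[f(V)V]\le\E f(V)\,\E V$ for nonincreasing $f$. It is strict if $f$ is strictly decreasing and $V$ is not constant, and it is reversed for nondecreasing $f$.

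The next three facts concern independent centered entries bounded by $4$. The constant in (F1) may depend on $\tau$.
\begin{itemize}
\item[(F1)] \cite[Theorem 4.6.1]{vershynin} If $X$ is $n\times k$ with entries of variance $\tau^2>0$, and $a=(\sqrt k+t)/\sqrt n\le1$, then $\|X^\top X/n-\tau^2I\|_{\rm op}\le Ca$ with probability at least $1-2e^{-t^2}$.
\item[(F2)] (Hanson--Wright~\cite{rv}.) If $x\in\RR^n$ has entries of variance $\tau^2$, and $B$ is fixed with $\|B\|_{\rm op}\le1$, then $\PP[|x^\top Bx-\tau^2\tr B|>an]\le2e^{-na^2/C}$ for $0<a\le1$.
\item[(F3)] (Marchenko--Pastur~\cite{bai}.) Let $X$ be $n\times m$ with i.i.d.\ entries from a fixed law of variance $\tau^2>0$, and let $m/n\to c\in(0,\infty)$. The spectral distribution of $X^\top X/(n\tau^2)$ converges weakly in probability. The limit has mass $(1-1/c)_+$ at $0$ and density $\sqrt{(c_+-x)(x-c_-)}/(2\pi cx)$ on $[c_-,c_+]$, where $c_\pm=(1\pm\sqrt c)^2$.
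\end{itemize}

\begin{lemma}\label{lem:h}
The integral of $\sqrt x$ under the limit in {\rm(F3)} is $h(c)$. The function $h$ is continuous and strictly decreasing, with $h(0)=1$, $h(1)=8/(3\pi)$ and $h(c)=c^{-1/2}h(1/c)$.
\end{lemma}
\begin{proof}
Substitute $x=1+c+2\sqrt c\cos\phi$ to get the first claim. The two values and the scaling identity follow directly from the integral. For monotonicity, observe that $h(|v|^2)=\E|v-\omega|^{-1}$ for $v\in\RR^4$, where $\omega$ is uniform on the unit sphere. This radial function is $C^1$, since its gradient kernel has a singularity of order two on a three-dimensional surface. Its distributional Laplacian is $-\E|v-\omega|^{-3}<0$. By the divergence theorem, its radial derivative is negative at every positive radius.
\end{proof}

\begin{lemma}\label{lem:matrix}
For matrices whose columns lie in a real Hilbert space, the following hold.
\begin{enumerate}
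\item[(a)] If $B$ has Gram matrix $K$, then $\|B\diag(v)\|_*\ge\sum_j(K^{1/2})_{jj}|v_j|$.
\item[(b)] If $\Pi$ is an orthogonal projection with $\Pi B_1=0$, then $\|[B_1,B_2]\|_*\ge\|B_1\|_*+\|\Pi B_2\|_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The left side equals $\|K^{1/2}\diag(|v|)\|_*$, and the nuclear norm is at least the trace.
(b) Choose contractions $O_1,O_2$ with $\tr(O_1^\top B_1)=\|B_1\|_*$ and $\tr(O_2^\top\Pi B_2)=\|\Pi B_2\|_*$. The matrix $[(I-\Pi)O_1,\Pi O_2]$ is a contraction, because its two blocks have orthogonal ranges. Pair it with $[B_1,B_2]$.
\end{proof}

The next lemma applies to the population, empirical and mini-batch objectives alike. A \emph{restricted minimizer} is a minimizer among vectors supported on $R$.

\begin{lemma}\label{lem:kkt}
Let $\hE$ be expectation under an integrable law of $z$ with $z_R>0$. Let $\mathcal N$ be a norm that depends only on the absolute values of the coordinates, and let $F(w)=\hE\,\ell(\ip wz)+\lambda\mathcal N(w)$. At a given $w$, write $q=q(\ip wz)$ and $Q=\hE q>0$.
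\begin{enumerate}
\item[(a)] Every minimizer $w$ satisfies $w_R\ge0$ and
\begin{align}
\hE[q\ip vz]&\le\lambda\mathcal N(v)\quad\text{for all }v,\label{eq:dual}\\
\lambda\mathcal N(w)=\hE[q\ip wz]&\le Q\ip w{\hE z}.\label{eq:self}
\end{align}
It is nonzero if $\lambda\mathcal N(v)<\frac12\ip v{\hE z}$ for some $v$. The same statements hold for restricted minimizers, with $v$ supported on $R$.
\item[(b)] Suppose $\mathcal N(w)\ge\mathcal N(w_R)+\sum_{j\in U}k_j|w_j|$ for all $w$. If $|\hE[qz_j]|<\lambda k_j$ for all $j\in U$ at some restricted minimizer $w^\circ$, then every minimizer has $w_U=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Flipping a negative coordinate in $R$ strictly increases every margin and preserves the penalty. Hence $w_R\ge0$. Optimality says that $\hE[qz]\in\lambda\,\partial\mathcal N(w)$, which gives~\eqref{eq:dual} and the equality in~\eqref{eq:self}. The inequality in~\eqref{eq:self} is association with $V=\ip wz$. At $w=0$ we have $q=\frac12$, so the last claim follows from~\eqref{eq:dual}.

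(b) Evaluate $q$ at $w^\circ$. Convexity of the loss, followed by (a), gives
\begin{align*}
F(w)&\ge\hE\,\ell(\ip{w^\circ}z)-\hE[q\ip{w-w^\circ}z]+\lambda\mathcal N(w_R)+\lambda\sum_{j\in U}k_j|w_j|\\
&\ge F(w^\circ)+\sum_{j\in U}\big(\lambda k_j-|\hE[qz_j]|\big)|w_j|.\qedhere
\end{align*}
\end{proof}

\subsection{Optimal solution of ERM-$\ell_2$ on the ID task}
\begin{proof}[Proof of Lemma~\ref{lem:l2}]
Permutations within $R$ and within $U$ preserve the objective, so the unique minimizer is $\alpha\one_R+\beta\one_U$. Put $q=q(\alpha S+\beta T)$ and $Q=\E q$. For $j\in R$ and $k\in U$, stationarity reads
\[
\lambda\alpha=\E[qz_j],\qquad\lambda\beta=\E[qz_k].
\]
Thus $\alpha>0$. We apply association to one coordinate at a time, conditionally on the others. First, it gives $\lambda\alpha\le Q\mu$. If $\beta\le0$, it gives $\lambda\beta\ge Q\gamma>0$, a contradiction. So $\beta>0$, and then $\lambda\beta\le Q\gamma$.

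With the other coordinates fixed, $qe^{\beta z_k}$ is increasing in $z_k$. Association under the law of $z_k$ tilted by $e^{-\beta z_k}$ therefore yields
\[
\lambda\beta=\E[qz_k]\ge Q\,\frac{\E[z_ke^{-\beta z_k}]}{\E e^{-\beta z_k}}\ge Q(\gamma-\beta).
\]
The last step holds because the derivative of the ratio in $\beta$ is minus the variance of a variable in $[-1,1]$.

Suppose $\beta>\epsilon\gamma$. Then $q\le\min(1,e^{-\beta T})\le e^{-\epsilon\gamma T}$, and Hoeffding's lemma gives
\[
Q\le\exp(-(\epsilon-\epsilon^2/2)\gamma^2m)\le\epsilon\lambda .
\]
Hence $\beta\le Q\gamma/\lambda\le\epsilon\gamma$, a contradiction. Therefore $\lambda\beta\ge Q(1-\epsilon)\gamma$, while $\lambda\alpha\le Q\mu$.
\end{proof}

\subsection{Optimal solution of ERM-NU on the ID task}
\begin{proof}[Proof of Lemma~\ref{lem:nu}]
By symmetry and uniqueness, the minimizer is $w=\alpha\one_R+\beta\one_U$. Put
\[
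A_R=\sigma^2+r\mu^2,\qquad A_U=s^2+m\gamma^2,\qquad D=\sqrt{A_Rs^2+m\gamma^2\sigma^2}.
\]
The matrix $\diag(w)\Sigma\diag(w)$ acts as $\alpha^2\sigma^2$ on vectors supported on $R$ with sum zero. It acts as $\beta^2s^2$ on the corresponding vectors on $U$. In the basis $\one_R/\sqrt r,\ \one_U/\sqrt m$ of the remaining plane, it is
\[
\begin{pmatrix}\alpha^2A_R&\alpha\beta\mu\gamma\sqrt{rm}\\ \alpha\beta\mu\gamma\sqrt{rm}&\beta^2A_U\end{pmatrix},
\]
with determinant $\alpha^2\beta^2D^2$. A positive semidefinite $2\times2$ matrix $B$ satisfies $(\tr B^{1/2})^2=\tr B+2\sqrt{\det B}$. Hence
\[
N(w)=(r-1)\sigma|\alpha|+(m-1)s|\beta|+\sqrt{A_R\alpha^2+A_U\beta^2+2D|\alpha\beta|}.
\]
Near a point with $\alpha>0$ and $\beta=0$, this equals $\kappa_R\alpha+\kappa_U|\beta|+O(\beta^2)$. By convexity and the independence of $S$ and $T$, a vector $\alpha\one_R$ with $\alpha>0$ is optimal if and only if
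\begin{equation}\label{eq:pop}
\E[q(\alpha S)S]=\lambda\kappa_R\qquad\text{and}\qquad\Lambda_U\,\E q(\alpha S)\le\lambda .
\end{equation}

The first condition defines a decreasing bijection $\alpha\mapsto\lambda$ from $(0,\infty)$ onto $(0,\Lambda_R/2)$. Given the first condition, the second becomes
\[
\psi(\alpha):=\frac{\E[q(\alpha S)S]}{\E q(\alpha S)}\ge\theta r\mu .
\]
We have $\psi(0+)=r\mu$, and strict association gives $\psi(\alpha)<r\mu$ for $\alpha>0$. For $\alpha'>\alpha$, the ratio $q(\alpha'S)/q(\alpha S)$ is decreasing in $S>0$. Association under the law weighted by $q(\alpha S)$ then shows that $\psi$ is nonincreasing. This proves the criterion and the interval property.

Finally, suppose $\theta<1$ and let $t=(1+\theta)r\mu/2$. Pointwise, $q(\alpha S)\le q(\alpha S)S/t+\frac12\one\{S<t\}$. The first condition in~\eqref{eq:pop} and Hoeffding's inequality give
\[
\Lambda_U\,\E q(\alpha S)\le\frac{2\theta}{1+\theta}\lambda+\frac{\Lambda_U}2e^{-(1-\theta)^2\mu^2r/2}.
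\]
The right side is at most $\lambda$ in the stated range.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dep}]
View $N(w)$ as the nuclear norm of the matrix with columns $w_jz_j\in L^2$. Let $\Pi$ project onto the orthogonal complement of the span of $1$ and the $z_j$ with $j\in R$. By independence, $\Pi z_j=z_j-\gamma_j$ for $j\in U$. Apply Lemma~\ref{lem:matrix}(b), and then part (a) to the standardized columns. This gives
\[
N(w)\ge N(w_R)+\sum_{j\in U}k_j|w_j|,\qquad k_j=s_j(\Gamma^{1/2})_{jj}>0 .
\]
At a restricted minimizer all margins are nonnegative, so $q\le\frac12$. By~\eqref{eq:dual},
\[
Q\le\E[q\ip uz]/t+\tfrac12\PP[\ip uz<t]\le\lambda/t+\tfrac12\PP[\ip uz<t].
\]
The lower bound on $\lambda$ now gives $\Lambda Q<\lambda$. Hence $|\E[qz_j]|=Q|\gamma_j|<\lambda k_j$ for $j\in U$, and Lemma~\ref{lem:kkt}(b) applies. Lemma~\ref{lem:kkt}(a) with $v=u$ gives $w_R\ge0$ and $w\ne0$.
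\end{proof}

\subsection{OOD gap between the two objectives}
\begin{proof}[Proof of Theorem~\ref{thm:gap}]
(1) Since $\kappa_U>ms$ and $\kappa_R\le r\sigma+\mu\sqrt r$, we have $\Lambda_U<\gamma/s$ and $1/\Lambda_R\le3^{-1/2}+r^{-1/2}$. With $x=\sqrt{3/r}$, this gives $\theta<\gamma(1+x)/\sqrt{1-3\gamma^2}$. So $\theta<1$ whenever $\gamma\le f(x):=(3+(1+x)^2)^{-1/2}$. Now $f(0)=\frac12$ and $|f'|\le2/(9\sqrt3)$, so $f(x)\ge\frac12-\frac2{9\sqrt r}\ge\frac12-\frac1{4\sqrt r}$. Lemma~\ref{lem:nu} applies.

If $\gamma\le\frac14$ and $r\ge144$, then $\Lambda_U<\frac12$, $\Lambda_R>\frac32$ and $\theta<\frac13$. The explicit range in Lemma~\ref{lem:nu} then contains $[e^{-r/18},\frac34]$.

(2) The number $\Lambda_R$ depends only on $r$, and $\Lambda_R<\sqrt3$ because $\kappa_R>r\sigma$. As $m\to\infty$, $\Lambda_U\to\gamma/s$, and $\gamma/s$ increases to $\sqrt3$ as $\gamma\uparrow\frac12$. Thus $\theta>1$ in the stated range, and the solution is never invariant.

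(3) Apply Lemma~\ref{lem:l2} with $\epsilon=\frac14$, noting that $\frac7{32}>\frac15$. Since $S>0$ and $r\le\gamma^2m$, Hoeffding's inequality gives
\[
\Acc(w)\le\PP\big[\tfrac12S-\tfrac34\gamma T>0\big]
\le\exp\Big(-\frac{2(\frac34\gamma^2m-\frac r4)^2}{\frac r4+\frac94\gamma^2m}\Big)\le e^{-\gamma^2m/5}.
\]
For the lower bound, $\Acc(w)\ge\PP[T\le0]$. Let $f_\gamma$ be the density of $z_U$, and let $f_0$ be the uniform density on $[-1,1]^m$. By Cauchy--Schwarz,
\[
\frac14=\Big(\int_{T\le0}f_0\Big)^2\le\PP[T\le0]\int\frac{f_0^2}{f_\gamma}=\PP[T\le0]\,(1-4\gamma^2)^{-m}.\qedhere
\]
\end{proof}

\subsection{The empirical penalty}
From now on we assume~\eqref{eq:regime}, so $m/n\to c$. Write $h=h(c)\in(0,1)$ and $\delta=C\sqrt{(r+\log n)/n}$. Here $C$ is a sufficiently large constant depending only on $c$ and the coordinate laws.

\begin{lemma}\label{lem:geom}
There is a deterministic sequence $\varepsilon\to0$ such that, with high probability, for all $w$ simultaneously,
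\begin{gather}
(\sigma-\delta)\|w_R\|_1\le N_n(w_R)\le(\sigma+\delta)\|w_R\|_1+\|w_R\|_2,\label{eq:g1}\\
N_n(w)\ge N_n(w_R)+(sh-\varepsilon)\|w_U\|_1+s(1-h)\|w_U\|_\infty,\label{eq:g2}\\
N_n(\one_U)\le(sh+\varepsilon)m.\label{eq:g3}
\end{gather}
\end{lemma}
\begin{proof}
Let $X=Z-\E Z$, with columns $x_j$ and column blocks $X_R,X_U$. Let $\bar z$ and $\bar x$ be the averages of the rows of $Z$ and $X$.

\emph{Step 1: the invariant block.} Put $V=X_R^\top X_R/n-\bar x_R\bar x_R^\top$. Since $\E\|\bar x_R\|_2^2\le r/n$, Markov's inequality gives $\|\bar x_R\|_2^2\le\sqrt{r/n}$ with high probability. Together with (F1), this gives $\|V-\sigma^2I\|_{\rm op}\le\sigma\delta$. So the spectrum of $V^{1/2}$ lies in $[\sigma-\delta,\sigma+\delta]$.

We have $Z_R^\top Z_R/n=V+\bar z_R\bar z_R^\top$. Hence $N_n(w_R)$ is the nuclear norm of $V^{1/2}\diag(w_R)$ with the row $\bar z_R^\top\diag(w_R)$ appended. That row has length at most $\|w_R\|_2$, which proves~\eqref{eq:g1}.

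\emph{Step 2: the average cost of a spurious feature.} The eigenvalues of $X_U^\top X_U/n$ have mean at most $4$, so $\sqrt x$ is uniformly integrable under their distribution. By (F3) and Lemma~\ref{lem:h}, $n^{-1/2}\|X_U\|_*/m\to sh$ in probability. Since $N_n(\one_U)\le n^{-1/2}\|X_U\|_*+\gamma\sqrt m$, we obtain~\eqref{eq:g3}.

Let $\Pi$ project $\RR^n$ onto the orthogonal complement of the all-ones vector and the columns of $Z_R$. It has corank at most $r+1$ and is independent of $X_U$. Put
\[
A=n^{-1/2}\Pi Z_U=n^{-1/2}\Pi X_U,\qquad K=A^\top A,
\]
and let $a_j$ be the columns of $A$. The matrix $n^{-1/2}(I-\Pi)X_U$ has rank at most $r+1$ and Frobenius norm at most $2\sqrt m$. Its nuclear norm is therefore $o(m)$. Consequently $m^{-1}\tr K^{1/2}=m^{-1}\|A\|_*\to sh$ in probability.

\emph{Step 3: all spurious features have the same cost.} We claim that, in probability,
\begin{equation}\label{eq:diag}
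\max_j|(K^{1/2})_{jj}-sh|\to0,\qquad\max_{j,k}\big|K_{jk}-s^2\one\{j=k\}\big|\to0 .
\end{equation}
For the second limit, condition on $\Pi$ and apply (F2) with $B=\Pi$ to $x_j$ and to $x_j\pm x_k$. Then use $\tr\Pi/n\to1$, polarization and a union bound.

For the first limit, fix $t>0$. Put $M=(AA^\top+t^2I)^{-1}$ and $M_j=(AA^\top-a_ja_j^\top+t^2I)^{-1}$. The Sherman--Morrison formula gives
\[
f_j(t):=[K(K+t^2I)^{-1}]_{jj}=a_j^\top Ma_j=\frac{Y_j}{1+Y_j},\qquad Y_j=\frac1nx_j^\top\Pi M_j\Pi x_j\ge0 .
\]
The matrix $\Pi M_j\Pi$ is independent of $x_j$ and has norm at most $t^{-2}$. By (F2) and a union bound, $\max_j|Y_j-s^2\tr(\Pi M_j)/n|\to0$ in probability. Moreover, $M_j-M$ is positive semidefinite, has rank at most one, and has norm at most $t^{-2}$. Hence $|\tr(\Pi M_j)-\tr(\Pi M)|\le t^{-2}$. All the $Y_j$ are thus uniformly close to one common quantity, and $\max_{j,k}|f_j(t)-f_k(t)|\to0$ in probability.

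By the spectral theorem,
\[
(K^{1/2})_{jj}=\frac2\pi\int_0^\infty f_j(t)\,dt,\qquad0\le f_j(t)\le\min(1,K_{jj}/t^2)\le\min(1,4/t^2).
\]
Dominated convergence gives $\E\max_{j,k}|(K^{1/2})_{jj}-(K^{1/2})_{kk}|\to0$. By Step 2, the average of these diagonal entries tends to $sh$. This proves~\eqref{eq:diag}.

\emph{Step 4: proof of~\eqref{eq:g2}.} Lemma~\ref{lem:matrix}(b) gives $N_n(w)\ge N_n(w_R)+\|A\diag(w_U)\|_*$. Choose $k\in U$ with $|w_k|=\|w_U\|_\infty$. Let $P$ project onto $a_k$, and let $v$ be $w_U$ with coordinate $k$ set to zero. By Lemma~\ref{lem:matrix}(b), the triangle inequality and Lemma~\ref{lem:matrix}(a),
\begin{align*}
\|A\diag(w_U)\|_*&\ge|w_k|\,\|a_k\|_2+\|(I-P)A\diag(v)\|_*\\
&\ge|w_k|\sqrt{K_{kk}}+\sum_{j\in U\setminus\{k\}}|w_j|\Big((K^{1/2})_{jj}-\frac{|K_{jk}|}{\sqrt{K_{kk}}}\Big).
\end{align*}
By~\eqref{eq:diag}, this is at least $(s-\varepsilon)|w_k|+(sh-\varepsilon)\|v\|_1$, as required.
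\end{proof}

\subsection{The sample and batch size threshold}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\hE$ be the sample average, and let $S_i,T_i$ be the values of $S,T$ on example $i$. We work on the event of Lemma~\ref{lem:geom}, on which $N_n$ is a norm. By Hoeffding's inequality and a union bound, we may also assume
\begin{equation}\label{eq:means}
\|\bar z-\E z\|_\infty\le\delta,\qquad\min_iT_i\ge(\gamma-\delta)m .
\end{equation}
At a given $w$, define the probability vector $p_i=q(\ip w{z^{(i)}})/(nQ)$.

\emph{Part (1).} Choose a restricted minimizer $w^\circ$ as a function of $Z_R$ alone, and evaluate $q,Q,p$ there. By~\eqref{eq:g1}, $N_n(\one_R)\le(\sigma+o(1))r$. The upper bound on $\lambda$ and Lemma~\ref{lem:kkt}(a) with $v=\one_R$ show that $w^\circ$ and all unrestricted minimizers are nonzero. Now~\eqref{eq:self}, \eqref{eq:g1} and~\eqref{eq:means} give
\begin{equation}\label{eq:ratio}
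\frac\lambda Q\le\frac{\mu+\delta}{\sigma-\delta}.
\end{equation}
We claim that, with high probability,
\begin{equation}\label{eq:spread}
\|p\|_\infty\log n=o(1),\qquad\sum_ip_iS_i\ge(\mu-o(1))r .
\end{equation}

Under (i), $Q$ is bounded below by~\eqref{eq:ratio}, so $\|p\|_\infty=O(1/n)$. Then $\sum_ip_i|S_i-\mu r|=O(\hE|S-\mu r|)$. This is $o(r)$ with high probability, since $\E|S-\mu r|\le\sqrt r$.

Under (ii), put $\eta=C\sqrt{(\log n)/r}$. By Hoeffding's inequality, with high probability, for all $i$ and $k$,
\[
|S_i-\mu r|\le\eta r,\qquad\ip{z_R^{(i)}}{z_R^{(k)}}\ge\big(\mu^2+\sigma^2\one\{i=k\}-\eta\big)r .
\]
The first bound gives the second half of~\eqref{eq:spread}. For the first half, take $v=z_R^{(i)}$ in~\eqref{eq:dual}, and use~\eqref{eq:g1} and~\eqref{eq:ratio}:
\[
(\mu^2+\sigma^2p_i-\eta)r\le\frac\lambda QN_n(z_R^{(i)})
\le\frac{\mu+\delta}{\sigma-\delta}\big((\sigma+\delta)(\mu+\eta)r+\sqrt r\big)
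=(\mu^2+O(\delta+\eta))r .
\]
Thus $\|p\|_\infty=O(\delta+\eta)$, which is $o(1/\log n)$ under (ii). This proves~\eqref{eq:spread}.

Taking $v=\one_R$ in~\eqref{eq:dual} and using~\eqref{eq:spread} gives $Q/\lambda\le\sigma/\mu+o(1)$. The vector $p$ is independent of $Z_U$. Conditionally on $Z_R$, Hoeffding's inequality shows that, with probability at least $1-2m/n^2$,
\[
\max_{j\in U}\Big|\sum_ip_iz_j^{(i)}-\gamma\Big|\le2\|p\|_2\sqrt{\log n}\le2\sqrt{\|p\|_\infty\log n}.
\]
The right side is $o(1)$ by~\eqref{eq:spread}. Since $\gamma\sigma/\mu=s\rho<sh$, for large $n$ we get
\[
\max_{j\in U}|\hE[qz_j]|\le Q(\gamma+o(1))\le\lambda(s\rho+o(1))<\lambda(sh-\varepsilon).
\]
By~\eqref{eq:g2} and Lemma~\ref{lem:kkt}(b), every minimizer has $w_U=0$. It is nonzero and has $w_R\ge0$, so it is invariant.

\emph{Part (2).} Here all error terms are uniform in $\lambda$ and in the minimizer. Let $w\ne0$ be a minimizer. Taking $v=\one_U$ in~\eqref{eq:dual}, and using~\eqref{eq:g3} and~\eqref{eq:means}, gives
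\begin{equation}\label{eq:lower}
\frac\lambda Q\ge\frac{\gamma}{sh}-o(1).
\end{equation}
Put $u=w/\|w\|_1$. By~\eqref{eq:self} and~\eqref{eq:means},
\[
\frac\lambda QN_n(u)\le\mu\|u_R\|_1+\gamma\sum_{j\in U}u_j+\delta .
\]
Bound the left side from below by~\eqref{eq:g1}, \eqref{eq:g2} and~\eqref{eq:lower}, and rearrange:
\[
\mu\Big(\frac\rho h-1\Big)\|u_R\|_1+\gamma\Big(\|u_U\|_1-\sum_{j\in U}u_j\Big)+\gamma\Big(\frac1h-1\Big)\|u_U\|_\infty\le o(1).
\]
Since $h<\min(\rho,1)$, all three terms are nonnegative and have fixed positive coefficients. It follows that
\[
\|u_R\|_1=o(1),\qquad\sum_{j\in U}u_j=1-o(1),\qquad\|u\|_2^2\le\|u\|_\infty=o(1).
\]
On the OOD task, $\ip uz$ therefore has mean $-\gamma+o(1)$ and variance $o(1)$. Hence $\Acc(w)=o(1)$.

Finally, if $\lambda\le\mu/(2\sigma)$, then
\[
\lambda N_n(\one_U)\le\Big(\frac{\gamma h}{2\rho}+o(1)\Big)m<\frac12\ip{\one_U}{\bar z},
\]
so the minimizers are nonzero by Lemma~\ref{lem:kkt}(a).

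\emph{Part (3).} Stationarity gives $\lambda w=Qu$ with $u=\sum_ip_iz^{(i)}$. By association,
\[
\lambda\|w\|_2^2=\hE[q\ip wz]\le Q\ip w{\bar z}.
\]
Thus $\|u\|_2^2\le\|\bar z\|_2^2=(1+o(1))\gamma^2m$. By~\eqref{eq:means}, the OOD mean of $\ip uz$ is
\[
\mu\sum_ip_iS_i-\gamma\sum_ip_iT_i\le r-\gamma(\gamma-\delta)m=-(1-o(1))\gamma^2m .
\]
Hoeffding's inequality gives
\[
\Acc(w)\le\exp\Big(-\frac{(1-o(1))\gamma^4m^2}{2\|u\|_2^2}\Big)\le\exp\big(-(\tfrac12-o(1))\gamma^2d\big).
\]
None of these estimates depends on $\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:batch}]
Every sample satisfies $N_n(w_R)\le N_n(w)\le\|w\|_1$. We may therefore take expectations in Lemma~\ref{lem:geom}. The norm $\mathcal N=\E N_n$ satisfies~\eqref{eq:g1}--\eqref{eq:g3}, with $\delta$ and $\varepsilon$ replaced by other sequences tending to zero. In particular, $\mathcal N(w)\ge c_0\|w\|_1$ for some constant $c_0>0$ and all large $n$. Apply Lemma~\ref{lem:kkt} with $\hE=\E$. By~\eqref{eq:self}, $Q\ge c_0\lambda$ at every nonzero minimizer, restricted or not. All such minimizers are nonzero, as $v=\one_R$ shows.

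Suppose $h>\rho$. At the restricted minimizer, $\E[qS]\ge Q\mu r-\sqrt r$. So~\eqref{eq:dual} with $v=\one_R$ gives $Q/\lambda\le\sigma/\mu+o(1)$. By independence, $\E[qz_j]=Q\gamma\le\lambda(s\rho+o(1))$ for $j\in U$. Lemma~\ref{lem:kkt}(b) shows that the minimizer is invariant.

Suppose $h<\rho$. At the minimizer, $\E[qT]\ge Q\gamma m-\sqrt m$. So~\eqref{eq:dual} with $v=\one_U$ gives~\eqref{eq:lower}. The rest of the proof of Part (2) applies with $\mathcal N$ and $\E z$ in place of $N_n$ and $\bar z$.
\end{proof}

\end{document}
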